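# Hard-Margin Active Linear Regression by Halving and Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Hazan and Karnin (2014) on learning a linear function to accuracy $\varepsilon$ at each of $n$ points in $\mathbb{R}^d$. That theorem offers a choice between fewer queries and faster preprocessing. One algorithm achieves both: it preprocesses the points deterministically in time $O(nd^2)$ and makes $O(d\log(n/\delta)/\varepsilon^2)$ queries, where $\delta$ is the failure probability. The proof consists of two trace computations and a scalar Chernoff bound.

## 1. Introduction

This paper concerns regression in which every prediction has to be accurate and the learner decides what to measure. A clinician fitting a dosage model, for instance, needs the error to be small for each patient, including the unusual ones. A small average error does not guarantee this.

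In the model of Hazan and Karnin (2014), the learner sees a set $\mathcal{K}$ of $n$ points in $\mathbb{R}^d$ and may request noisy values of an unknown linear function at any of them. It must then predict all $n$ values to within $\varepsilon$. They show that uniformly random observations can require $\Omega(n/\varepsilon^2)$ samples, whereas $\tilde O(d/\varepsilon^2)$ well-chosen ones suffice.

Their proof of the upper bound has a geometric part and a learning part. The first invokes two constructions of an exploration basis, one small and one fast. The second runs a primal-dual method and boosts its confidence by validation. It is by now standard that a linear estimator can replace the second part. The remaining question is geometric: **can one elementary construction be both small and fast?**

We show that it can. The key observation is that if all the weights of an exploration design are halved, one pass over the data repairs the design by adding weight at most $4d$, however large $n$ is. Inserted into a simple recursion, this step gives a design of total weight $10d$ in time $O(nd^2)$.

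### 1.1. Related work

**Experiment design:** The object we need is a constant-factor G-optimal design, called a weighted spanner below. One of size $d$ exists by the theorem of Kiefer and Wolfowitz (1960). The passage from such a design to uniform error bounds is routine in the bandit literature (Soare et al., 2014; Lattimore & Szepesvári, 2020). The work lies in computing the design within the required time. The closest constructions are these.

| Construction | Size | Cost | Main ingredients |
|---|---|---|---|
| Hazan et al. (2013), first | $12d$ | $O(n^{3.5}+dn^3+d^5)$ | John's theorem, interior-point methods, spectral sparsification |
| Hazan et al. (2013), second | $O(d\log d\log n)$ | $O(nd^2)$ | recursion, matrix concentration |
| Frank–Wolfe (Khachiyan, 1996; Kumar & Yıldırım, 2005; Todd, 2016) | $O(d)$ | $O(nd^2\log\log d)$ | volume-based initialization, log-determinant ascent |
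| Fixed-point iteration (Cohen et al., 2019) | $O(d)$ | $O(nd^2\log(n/d))$ | log-convexity of $x^\top A^{-1}x$, averaging of iterates |
| Local search (Bhaskara et al., 2023) | $3d$ | $O(d\log d)$ swaps | greedy volume approximation, determinant exchange |
| Lemma 3 below | $10d$ | $O(nd^2)$ | recursion, two trace computations |

The simplest earlier route we know combines a linear estimator with Frank–Wolfe, fixed-point iteration or local search. This proves the first half of the theorem. These analyses do not reach time $O(nd^2)$, so the second half needs a further construction with its own proof. Lemma 3 serves for both halves, and it uses no determinants, optimization problem or matrix concentration.

A factor $\log\log d$ also appears in the recent exchange method of Osinsky and Kozyrev (2026). For $n\gg d$, sketching and fast matrix multiplication give faster but more involved randomized algorithms (Woodruff & Yasuda, 2024).

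**Sources of the construction:** Covering half of the points and recursing on the rest is the plan of the second construction of Hazan et al. (2013), which pays for every level of the recursion. Refining a recursive solution on the way back up appears in the repeated halving of Cohen et al. (2015). Adding a point whenever it is not yet covered is the streaming rule of Woodruff and Yasuda (2022), whose determinant analysis loses a logarithm. Shrinking old weights to make room for new ones is part of every Frank–Wolfe step, and trace-of-inverse potentials are familiar from Batson et al. (2012). To our knowledge, what is new here is the use of halving and repair to keep the size $O(d)$ throughout the recursion.

**Active learning:** Our estimator is not new. It is the inverse propensity estimator used for linear bandits (Dani et al., 2007; Tao et al., 2018; see Camilleri et al., 2021). It is also a weighted form of the average of Hazan and Karnin's *Sample* procedure, whose concentration they point out. That average is already a linear function, so no primal-dual stage is needed.

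## 2. Preliminaries

The set $\mathcal{K}$ consists of $n$ points in the Euclidean unit ball of $\mathbb{R}^d$, and $w^*$ is an unknown vector in that ball. A *query* at $x\in\mathcal{K}$ returns a random value in $[-1,1]$ with mean $\langle x,w^*\rangle$, and the noise is independent across queries. The *Hard-Margin Active Linear Regression* (ALR) problem asks for a vector $w\in\mathbb{R}^d$ such that, with probability at least $1-\delta$,

$$|\langle x,w\rangle-\langle x,w^*\rangle|<\varepsilon\qquad\text{for all }x\in\mathcal{K}.\tag{1}$$

We take $0<\delta<1$ and $0<\varepsilon\le1$, since $w=0$ works for larger $\varepsilon$. Time is counted in real arithmetic operations and random draws. Logarithms inside $O(\cdot)$ are read as being at least $1$. Our target is the following statement.

**Theorem 1** (Hazan & Karnin, 2014, Theorem 6). *ALR can be solved with $O(d\log(n)\log(1/\delta)/\varepsilon^2)$ queries, preprocessing time $O(n^{3.5}+dn^3+d^5)$, and further time $\tilde O(nd\log(1/\delta)/\varepsilon^2)$. It can also be solved with preprocessing time $O(nd^2)$ if the query bound is multiplied by $\log(n)\log(d)$.*

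### 2.1. Weighted Spanners

For nonnegative weights $u=(u_v)_{v\in\mathcal{K}}$, write

$$|u|=\sum_{v}u_v,\qquad A_u=\sum_v u_v\,vv^\top .$$

**Definition 1.** *The weights $u$* cover *a point $x$ if*

$$\langle x,z\rangle^2\le z^\top A_u z\qquad\text{for all }z\in\mathbb{R}^d.\tag{2}$$

*If they cover every point of $\mathcal{K}$, they form a* weighted spanner *of size $|u|$.*

Integer weights give the volumetric spanners of Hazan et al. (2013). Since $z^\top A_uz=\sum_v u_v\langle v,z\rangle^2$, raising weights keeps covered points covered, and a point of weight at least $1$ is covered. When $A_u$ is invertible,

$$u\text{ covers }x\iff x^\top A_u^{-1}x\le1.\tag{3}$$

For the forward direction take $z=A_u^{-1}x$. The converse is Cauchy–Schwarz.

Conditions (1) and (2) involve only inner products with points of $\mathcal{K}$. We may therefore work in an orthonormal basis of the span of $\mathcal{K}$, which Gram–Schmidt supplies, along with the new coordinates, in time $O(nd^2)$. We call this *restricting to the span*. It does not increase $d$, and afterwards $\mathcal{K}$ spans $\mathbb{R}^d$ and $d\le n$.

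## 3. The ALR solution

We prove the following statement, which contains both halves of Theorem 1.

**Theorem 2.** *ALR can be solved with (1) deterministic preprocessing in time $O(nd^2)$, (2) further time $O(nd\log(n/\delta)/\varepsilon^2)$, and (3) at most $\lceil 40d\ln(2n/\delta)/\varepsilon^2\rceil$ queries.*

Theorem 1 follows because $nd^2\le dn^3+d^5$ and $\ln(2n/\delta)=O(\log(n)\log(1/\delta))$.

The idea is as follows. Uniform weights of total $2d$ cover half of the points, and we recurse on the others. Left alone, this would spend $2d$ at each of $\log n$ levels. So at each level we halve the weights and repair the damage, at a cost of at most $4d$. A bound $s$ on the size then becomes $(s+2d)/2+4d$, and this map fixes $s=10d$. With the spanner in hand, we sample from it and average.

### 3.1. Constructing a small spanner

> **Algorithm 1: Spanner$(\mathcal{K})$**
>
> 1. If $\mathcal{K}\subseteq\{0\}$, return zero weights. Otherwise restrict to the span, let $d$ be its dimension, and let $n=|\mathcal{K}|$.
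> 2. Set $u_x\leftarrow 2d/n$ for every $x\in\mathcal{K}$. Let $\mathcal{K}'$ be the set of points that $u$ does not cover.
> 3. Set $u\leftarrow u+\textbf{Spanner}(\mathcal{K}')$, where the second term is zero outside $\mathcal{K}'$.
> 4. *Halve:* set $u\leftarrow u/2$.
> 5. *Repair:* for each $x\in\mathcal{K}$ in turn, if the current $u$ does not cover $x$, set $u_x\leftarrow u_x+1$.
> 6. Return $u$.

**Lemma 3.** *Algorithm 1 returns a weighted spanner of size at most $10d$ in time $O(nd^2)$.*

*Proof.* We use induction on $n$, the case $\mathcal{K}\subseteq\{0\}$ being trivial. From line 2 onward all weights are positive, so $A_u$ is invertible.

*Recursion.* After line 2,

$$\sum_{x\in\mathcal{K}}x^\top A_u^{-1}x=\frac{n}{2d}\operatorname{tr}(A_u^{-1}A_u)=\frac n2 .$$

By (3), each point of $\mathcal{K}'$ contributes more than $1$ to this sum, so $|\mathcal{K}'|\le n/2$. By induction, the weights after line 3 cover all of $\mathcal{K}$ and have size at most $2d+10d$. Let $A$ be their matrix, which stays fixed for the rest of the proof.

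*Repair.* Every point is covered after its turn in line 5 and remains so. Thus the output is a spanner. To count the increments, consider

$$\Phi=\operatorname{tr}(AA_u^{-1}).$$

This is always nonnegative, and it equals $2d$ after line 4. Suppose $u_x$ is about to be incremented. Put $z=A_u^{-1}x$ and $q=\langle x,z\rangle$, so that $q>1$ by (3). The Sherman–Morrison identity, which can be checked by multiplying out, reads

$$(A_u+xx^\top)^{-1}=A_u^{-1}-\frac{zz^\top}{1+q}.\tag{4}$$

Since the weights defining $A$ cover $x$, the increment lowers $\Phi$ by

$$\frac{z^\top Az}{1+q}\ \ge\ \frac{\langle x,z\rangle^2}{1+q}\ =\ \frac{q^2}{1+q}\ >\ \frac12 .$$

Hence there are at most $4d$ increments, and the output has size at most $12d/2+4d=10d$.

*Time.* Forming and inverting $A_u$ in lines 2 and 4 takes time $O(nd^2)$, as does line 1. Each of the $2n$ tests (3) and the at most $n$ updates (4) takes time $O(d^2)$. The number of points at least halves in each recursive call, so the total is $O\big((n+n/2+\cdots)d^2\big)=O(nd^2)$. □

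### 3.2. The regression algorithm and its analysis

From now on we assume that $\mathcal{K}$ has been restricted to its span and that $d\ge1$. By (2), the matrix of any weighted spanner is then invertible.

> **Algorithm 2: Regress$(u,T)$**
>
> 1. Let $s=|u|$. Draw $v_1,\dots,v_T$ independently from $\mathcal{K}$, with $\Pr[v_t=v]=u_v/s$.
> 2. Query each $v_t$, and call the answer $y_t$.
> 3. Return $w=\dfrac sT\,A_u^{-1}\displaystyle\sum_{t=1}^T y_tv_t$.

**Lemma 4.** *If $u$ is a weighted spanner of size $s$ and $T\ge4s\ln(2n/\delta)/\varepsilon^2$, then the output of Algorithm 2 satisfies (1) with probability at least $1-\delta$.*

*Proof.* Fix $x\in\mathcal{K}$ and put $z=A_u^{-1}x$. By (2) and (3), every $v\in\mathcal{K}$ satisfies

$$\langle v,z\rangle^2\le z^\top A_uz=x^\top A_u^{-1}x\le1.\tag{5}$$

The prediction $\langle x,w\rangle$ is the average of the independent variables $Z_t=s\,y_t\langle v_t,z\rangle$. Their mean is

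$$\mu=\sum_v u_v\langle v,w^*\rangle\langle v,z\rangle=z^\top A_uw^*=\langle x,w^*\rangle .$$

Since $|y_t|\le1$, inequality (5) gives $|Z_t|\le s$ and $\mathbf{E}[Z_t^2]\le s\,z^\top A_uz\le s$.

Let $\theta=\pm\varepsilon/(2s)$, so that $|\theta Z_t|\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get

$$\mathbf{E}\big[e^{\theta Z_t}\big]\le1+\theta\mu+\theta^2s\le e^{\theta\mu+\theta^2s}.$$

Markov's inequality applied to $\exp\big(\theta\sum_t(Z_t-\mu)\big)$, once for each sign, yields

$$\Pr\big[|\langle x,w\rangle-\mu|\ge\varepsilon\big]\le2e^{T(\theta^2s-|\theta|\varepsilon)}=2e^{-T\varepsilon^2/(4s)}\le\frac\delta n.\tag{6}$$

A union bound over $x\in\mathcal{K}$ completes the proof. □

*Proof of Theorem 2.* In preprocessing, restrict to the span and compute $u=\textbf{Spanner}(\mathcal{K})$, the matrix $A_u^{-1}$, and the partial sums of the weights. By Lemma 3, this takes time $O(nd^2)$ and gives $|u|\le10d$. Then run Algorithm 2 with $T=\lceil40d\ln(2n/\delta)/\varepsilon^2\rceil$. It succeeds with probability at least $1-\delta$ by Lemma 4.

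Drawing a point by binary search and adding it to the sum takes time $O(\log n+d)=O(n)$. Multiplying by $A_u^{-1}$ and returning to the original coordinates takes time linear in the input size. The time after preprocessing is therefore $O(nd\log(n/\delta)/\varepsilon^2)$. □

## 4. The Agnostic Case

The proof of the main theorem is now complete. The same algorithm also recovers the agnostic guarantee of Hazan and Karnin (2014, Theorem 11), by their Cauchy–Schwarz argument. Here a query at $x$ returns a value in $[-1,1]$ with mean $f(x)$, where $f$ need not be linear.

**Corollary 5.** *Suppose that some $w^*\in\mathbb{R}^d$ satisfies $|f(x)-\langle x,w^*\rangle|\le\lambda$ on $\mathcal{K}$. With probability at least $1-\delta$, the algorithm of Theorem 2 returns $w$ such that*

$$|f(x)-\langle x,w\rangle|\le(1+\sqrt{10d})\,\lambda+\varepsilon\qquad\text{for all }x\in\mathcal{K}.$$

*Proof.* Write $b(v)=f(v)-\langle v,w^*\rangle$. In the proof of Lemma 4 only the mean changes, so (6) holds with

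$$\mu=\langle x,w^*\rangle+\sum_vu_v\,b(v)\langle v,z\rangle .$$

By Cauchy–Schwarz and (5), the last sum has absolute value at most $\lambda\sqrt{s}\,\sqrt{z^\top A_uz}\le\lambda\sqrt{10d}$. Thus $|\mu-f(x)|\le(1+\sqrt{10d})\lambda$, and a union bound finishes the proof. □

## 5. Conclusions and Open Questions

Both halves of the Hazan–Karnin theorem follow from one recursion and one average. The argument also removes the trade-off between preprocessing and queries, and it replaces the product $\log(n)\log(1/\delta)$ by a sum.

Their algorithm has a feature, not asserted in the theorem, that ours lacks: it can confine its queries to $O(d)$ distinct points, whereas our weights are positive on all of $\mathcal{K}$. Can an equally simple procedure find a spanner of size $O(d)$ with integer weights in time $O(nd^2)$? And can the size $10d$ be lowered to $(1+\eta)d$ within that time, for every fixed $\eta>0$?
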